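# NEAR-MINIMAX REGRET FOR PAIRED AUDITS OF A NONLINEAR OR HIGH-DIMENSIONAL JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An LLM judge scores every decision of an online learner, while the clean reward can be bought on only $B$ of $T$ rounds. If the two signals share most of their noise, paired observations can beat the $dT/\sqrt B$ regret of learning from clean feedback alone. This was recently shown for a judge that is linear in the same $d$ features as the clean reward. How much of the gain survives when the judge is more complex than the task? We keep the clean reward linear, let the judge's mean range over a known class of effective dimension $K$, and assume that the paired difference has known noise scale $\tau$. The answer is governed by

$$\Psi=\sqrt T+\frac{\tau T+\sqrt{TK}}{\sqrt B}.$$

For unit-norm linear judges with $k\ge d$ features, $K=\min\{k,\sqrt T\}$ and every learner has worst-case regret $\widetilde\Omega(\min\{T,d\Psi\})$. For every convex class of $[0,1]$-valued judges, with $K\ge2$ defined by fat-shattering, the regret is $\widetilde\Omega(\Psi)$. Both bounds use Gaussian noise and allow arbitrary adaptive audits. Once $B$ exceeds a constant times $d\log^2T$, a new algorithm attains $\widetilde O(d\Psi)$ for the linear classes, for Hölder classes, and for convex classes on domains of polynomial size. For example, with fixed $d$, noiseless differences and a Lipschitz judge on $[0,1]$, the minimax regret in this budget range is $\widetilde\Theta(\sqrt T+T^{2/3}/\sqrt B)$.

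## 1 INTRODUCTION

Systems that choose among models, prompts or retrieval settings often learn from an LLM judge, whose scores are cheap but biased (Zheng et al., 2023). Anonymous (2027) model this as a contextual bandit in which a proxy reward is always observed and the clean reward is revealed on at most $B$ audited rounds. They show that regret of order $T/\sqrt B$ is unavoidable in the worst case. Their Proposition 1 identifies when the judge helps. If the difference of the two rewards has noise scale $\tau$, their algorithm PACE-U has regret

$$\widetilde O\Big(d\sqrt T+(\tau d+\sqrt d)\,T/\sqrt B\Big).\tag{1}$$

This bound requires the judge to be linear in the features of the clean reward. A real judge may also react to length, tone, layout and much else. The authors drop the assumption in their practical method, PACE, but prove no regret rate for it. If the judge uses $k\gg d$ features, one can apply (1) to the stacked features, but the result is vacuous for $B\le k$. The bias is regressed on the audited pairs, and fewer than $k$ pairs cannot determine $k$ coefficients.

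One might conclude that pairing is useless until the audits suffice to learn the bias. A simple case suggests otherwise. Let the judge have $K$ possible inputs, each seen $T/K$ times, and let $\tau=0$. One audit reveals the bias at one input, which turns all $T/K$ scores at that input into clean labels. So $B\le K$ audits are worth $BT/K$ labels, suggesting regret $\sqrt{TK/B}$. We prove that this rate cannot be beaten, and that it can be attained even when no input ever repeats.

Our contributions are:

- **A lower bound in all parameters.** For linear judges with $k\ge d$ features, we prove regret $\widetilde\Omega(\min\{T,d\Psi\})$. The term $d\sqrt{TK/B}$ is present even for noiseless differences, a case that the lower bound for paired feedback in Anonymous (2027) explicitly leaves aside.
- **A lower bound for each convex class.** A fat-shattering quantity gives a lower bound for every convex class of bounded judges. For fixed $d$, domains of polynomial size and $B\gtrsim d\log^2T$, it determines the minimax regret up to logarithms.
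- **Algorithm.** The matching upper bounds come from a method that fits no bias model. It predicts the judge from the full proxy stream and audits in proportion to leverage. Uniform auditing can be polynomially worse.

## 2 RELATED WORKS

**Bandits with budgeted feedback.** Efroni et al. (2021) obtain $\widetilde O(dT/\sqrt B)$ regret without a proxy. Our closest predecessor is Anonymous (2027), whose feedback model, noise parameter and hypercube action set we adopt. Mirza et al. (2026) exploit paired noise with finitely many arms and no contexts. Lee & Kosorok (2026) allocate audits by decision relevance and residual uncertainty, using an augmented inverse-propensity estimator. Their worst-case upper and lower bounds scale as $T/\sqrt B$. To our knowledge, none of these works determines how regret depends on the complexity of the judge.

**Surrogates and control variates.** Our estimator is of the augmented inverse-propensity type (Robins et al., 1994), as in prediction-powered inference (Angelopoulos et al., 2023; Ji et al., 2025). Verma et al. (2023) center auxiliary feedback at an estimated mean and use it as a control variate, in bandits where every reward is observed. First-order variance calculations for such estimators explain the terms $\sqrt T$ and $\tau T/\sqrt B$. Our focus is the additional cost of not knowing the surrogate's mean, and whether any learner can avoid it.

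**Techniques.** The algorithm combines optimism (Abbasi-Yadkori et al., 2011), a regression oracle (Foster & Rakhlin, 2020), online leverage sampling (Cohen et al., 2016), and a one-pass Huber-type update (Wang et al., 2025). The variance-aware guarantee of Wang et al. takes the variance of each round as input. Ours are unknown, and the audit rule is what lets us do without them. Gaussian priors for linear-bandit lower bounds appear in Rusmevichientong & Tsitsiklis (2010). Our effective dimension is a fat-shattering version of the usual balance between entropy and squared error (Yang & Barron, 1999).

## 3 PROBLEM FORMULATION

At round $t\le T$, the learner sees a context $x_t$ and a finite action set $\mathcal A(x_t)$, which may depend on the past. Each action has known clean features $\phi(x_t,a)\in\mathbb R^d$ of norm at most one, and a known judge input $z(x_t,a)\in\mathcal Z$. The judge input may simply be the pair $(x_t,a)$. The learner picks $A_t$, with features $\phi_t$ and input $z_t$. The clean and proxy rewards are

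$$R_t^c=\phi_t^\top\theta^\star+\xi_t^c,\qquad R_t^p=f(z_t)+\xi_t^p,\qquad \|\theta^\star\|\le1,\quad f\in\mathcal F.$$

Both means lie in $[0,1]$ for every offered action. Let $\mathbb E_t$ denote expectation given the past, $x_t$ and $A_t$. Under $\mathbb E_t$, the noises $\xi^c_t,\xi^p_t$ are centered and 1-sub-Gaussian, and $\xi_t^b=\xi_t^p-\xi_t^c$ is $\tau$-sub-Gaussian, where $\tau\in[0,1]$.

The learner observes $R^p_t$ and then chooses $M_t\in\{0,1\}$. It sees $R^c_t$ only if $M_t=1$, and must keep $\sum_tM_t\le B$. Its clean regret is

$$\mathrm{Reg}_c(T)=\sum_{t=1}^T\Big(\max_{a\in\mathcal A(x_t)}\phi(x_t,a)^\top\theta^\star-\phi_t^\top\theta^\star\Big).$$

Let $\mathfrak R(\mathcal F)$ be the minimax expected regret over all such instances, for learners that know $\mathcal F,\tau,T$ and $B$. Throughout, $d\ge2$, $1\le B\le T$, and

$$L=\log(3T),\qquad \Psi(K)=\sqrt T+\frac{\tau T+\sqrt{TK}}{\sqrt B}.$$

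The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4 METHOD

We call the algorithm **Residual Exploration with Leverage Audits (RELA)**.

### 4.1 Predicting the Judge

A *predictor* outputs an estimate $\widehat f_t$ of $f(z_t)$ from $z_t$ and the earlier pairs $(z_s,R_s^p)$. It uses no clean labels. It has *error level* $\mathcal E$ if, for every instance and every way of choosing actions,

$$\Pr\Big(\sum_{t=1}^T\big(f(z_t)-\widehat f_t\big)^2>\mathcal E\Big)\le\frac1T.$$

Given such a predictor, set

$$\lambda=72L,\qquad \kappa=\frac{B}{8dL},\qquad \beta=28L\sqrt{d\Big(1+\frac{\mathcal E+\tau^2T}{B}\Big)},\qquad \omega=\frac{\beta}{6L}.$$

### 4.2 Action and Audit Selection

Start from $\theta_1=0$ and $V_1=\lambda I_d$. At round $t$, play

$$A_t\in\arg\max_{a\in\mathcal A(x_t)}\ \phi(x_t,a)^\top\theta_t+\beta\|\phi(x_t,a)\|_{V_t^{-1}}.$$

Compute the leverage $\ell_t=\|\phi_t\|^2_{V_t^{-1}}$ and draw, with fresh randomness,

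$$M_t\sim\mathrm{Bernoulli}(p_t),\qquad p_t=\min\{1,\kappa\ell_t\}.$$

If this draw would exceed the budget, stop auditing and act arbitrarily from then on.

### 4.3 Estimator Update

The residual $r_t=R_t^p-\widehat f_t$ estimates the noise that the two rewards share. An audit corrects it:

$$g_t=r_t+\frac{M_t}{p_t}\big(R_t^c-\phi_t^\top\theta_t-r_t\big).$$

Let $\bar g_t$ be $g_t$ clipped to $[-\omega/\sqrt{\ell_t},\,\omega/\sqrt{\ell_t}]$, and update

$$V_{t+1}=V_t+\phi_t\phi_t^\top,\qquad \theta_{t+1}=\theta_t+\bar g_tV_{t+1}^{-1}\phi_t.$$

If $\phi_t=0$, leave $\theta_t$ and $V_t$ unchanged.

A round affects the estimation error through its leverage times its variance. Subsampling inflates the variance by $1/p_t$, and the choice $p_t\propto\ell_t$ cancels the leverage. Only the predictor's total error then matters, and the learner need not know on which rounds that error occurs.

## 5 FUNDAMENTAL LIMITS AND THEORETICAL ANALYSIS

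We first bound the regret of RELA, and then show that its dependence on the judge is necessary.

**Theorem 1 (Regret of RELA).** *If $B\ge576dL^2$ and the predictor has error level $\mathcal E$, then RELA uses at most $B$ audits and*

$$\mathbb E[\mathrm{Reg}_c(T)]\le80\,dL^{3/2}\sqrt{T+\frac{\tau^2T^2+T\mathcal E}{B}}+3.$$

Thus the average prediction error $\mathcal E/T$ is simply added to the paired noise variance $\tau^2$. No relation between $B$ and $\mathcal E$ is required (Appendix A).

Could a learner do better by choosing audits whose biases cancel? Two noiseless audits with the same judge input reveal a linear functional of $\theta^\star$ exactly, and large action sets offer many opportunities for approximate cancellation. Our main result shows that this does not improve the worst-case rate. Let

$$\mathcal F_k=\{z\mapsto w^\top z:\|w\|\le1\}$$

be the linear class on the unit ball of $\mathbb R^k$.

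**Theorem 2 (High-Dimensional Judges).** *Let $k\ge d$ and $K=\min\{k,\sqrt T\}$.*

*(i) **(Lower Bound).** For all $B$ and $\tau$,*

$$\mathfrak R(\mathcal F_k)\ge c\min\Big\{T,\ d\sqrt T+\frac{\tau dT}{\sqrt B}+d\sqrt{\frac{TK}{BL}}\Big\}.$$

*(ii) **(Upper Bound).** If $B\ge576dL^2$, then $\mathfrak R(\mathcal F_k)\le\min\{T,\ CL^2d\,\Psi(K)\}$.*

The proof of (i) constructs judge inputs for which no choice of actions and audits produces substantial cancellation in more than a quarter of the unknown directions. In the other directions, a change of $\theta^\star$ can be hidden by a change of the judge that preserves every audited difference and barely affects the proxy scores (Appendix B).

The same obstruction appears in every convex class. Points $z^1,\dots,z^n$ are *$\rho$-shattered* by $\mathcal F$ if there are levels $y_1,\dots,y_n$ such that, for each $s\in\{\pm1\}^n$, some $f\in\mathcal F$ satisfies $s_j(f(z^j)-y_j)\ge\rho$ for all $j$. Let $\mathrm{fat}(\rho)$ be the supremum of such $n$, and define

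$$K_T(\mathcal F)=\max\big\{n\ge0:\ \mathrm{fat}\big(\sqrt{n/T}\big)\ge n\big\}.$$

**Theorem 3 (Convex Classes of Judges).** *Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ be convex, with $K=K_T(\mathcal F)\ge2$.*

*(i) **(Lower Bound).** For all $B$ and $\tau$, $\mathfrak R(\mathcal F)\ge c\,\Psi(K)/\sqrt L$, already with two actions per round.*

*(ii) **(Upper Bound).** If $\mathcal Z$ is finite and $B\ge576dL^2$, then $\mathfrak R(\mathcal F)\le CdL^{3/2}\log(3T|\mathcal Z|)\,\Psi(K)$.*

Both lower bounds use a deterministic context sequence that may be disclosed in advance. Both allow the audit decision to depend on the current proxy score.

**Corollary 1 (Smooth and Misspecified Judges).** *Fix $d$ and let $B\ge576dL^2$.*

*(i) For fixed $\alpha>0$ and $D\ge1$, let $\mathcal F$ consist of the functions $[0,1]^D\to[0,1]$ with $\alpha$-Hölder norm at most one. For large $T$,*

$$\mathfrak R(\mathcal F)=\widetilde\Theta\Big(\sqrt T+\frac{\tau T+T^{(\alpha+D)/(2\alpha+D)}}{\sqrt B}\Big).$$

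*(ii) Let $\mathcal F$ consist of the functions within uniform distance $\epsilon\le1$ of a member of $\mathcal F_d$. Then*

$$\mathfrak R(\mathcal F)=\widetilde\Theta\big(\sqrt T+(\tau+\epsilon)T/\sqrt B\big).$$

In both cases the error due to the judge is divided by $\sqrt B$. Part (ii) covers the approximately linear judges that motivate PACE. There, the calibrated branch of PACE's bound pays its residual allowance in full on every round (Anonymous, 2027, equation 44).

The next result shows that some condition on the budget is needed, and that the audit rule matters.

**Proposition 1 (Small Budgets and Uniform Audits).** *Let $\mathcal F$ be a class from Theorem 2 or 3, and let $\tau\in[0,1]$.*

*(i) If $B\le(d-1)/2$, then $\mathfrak R(\mathcal F)\ge cT$.*

*(ii) If $B\le T/2$, any learner that audits with probability $B/T$ until the budget is spent has worst-case expected regret at least $c\min\{T,dT/B\}$.*

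**Comparison with PACE-U.** The model of Anonymous (2027) has $k=d$ and $z=\phi$. The instances proving the first two terms of Theorem 2(i) belong to that model. For $B\ge576dL^2$, its minimax regret is therefore $\widetilde\Theta(\min\{T,d\sqrt T+\tau dT/\sqrt B\})$. So the term $\sqrt d\,T/\sqrt B$ in (1) can be removed, and the other two cannot.

**Comparison of audit budgets.** For fixed $d$, in the settings where our bounds match, $\widetilde\Theta(K+\tau^2T)$ audits are necessary and sufficient for $\widetilde O(\sqrt T)$ regret. Consider a Lipschitz judge on $[0,1]$ with $\tau=0$. Up to logarithms, the optimal budget is $T^{1/3}$, while uniform auditing needs at least $T^{1/2}$. Learning without the judge needs order $T$ (Anonymous, 2027, Theorem 4).

## 6 CONCLUSION

For the classes studied here, a judge of effective dimension $K$ adds $\sqrt{K/T}$ to the noise scale of each audit. Pairing therefore helps long before the audits could identify the bias, and no learner avoids this additional noise.

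Several questions remain. RELA needs upper bounds on $\tau$ and $\mathcal E$. Our bounds do not match for budgets between $(d-1)/2$ and $576dL^2$, and we determine the dependence on $d$ only for linear judges. The lower bounds in Theorems 2 and 3 use Gaussian noise, so they do not settle the case of almost surely bounded rewards.

## A UPPER BOUNDS

### A.1 Proof of Theorem 1

We analyze the algorithm without its budget stop. The two versions agree unless more than $B$ audits are drawn. Rounds with $\phi_t=0$ leave the estimator unchanged and can be ignored in Steps 2 and 3. The budget condition gives $\kappa\ge\lambda$.

**Step 1: The budget.** Since $\ell_t\le1/\lambda\le1$, the matrix determinant lemma gives

$$\sum_t\ell_t\le2\sum_t\log(1+\ell_t)=2\log\frac{\det V_{T+1}}{\det V_1}\le2dL.\tag{2}$$

Hence $\sum_tp_t\le B/4$ on every path. The process $\exp\sum_{s\le t}(M_s-(e-1)p_s)$ is a supermartingale, so

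$$\Pr\Big(\sum_tM_t>B\Big)\le e^{-B+(e-1)B/4}\le e^{-B/2}\le1/T.$$

**Step 2: Moments of the update.** Put $\Delta_t=\phi_t^\top(\theta_t-\theta^\star)$ and $e_t=f(z_t)-\widehat f_t$. Then $r_t=e_t+\xi_t^p$, and

$$g_t=\xi_t^c-\Delta_t-\Big(\frac{M_t}{p_t}-1\Big)(\Delta_t+e_t+\xi_t^b).$$

The factor $M_t/p_t-1$ is conditionally independent of the noises, with mean zero and variance $1/p_t-1$. Also $\ell_t(1/p_t-1)\le1/\kappa$. Therefore $\mathbb E_tg_t=-\Delta_t$, and

$$\chi_t:=\ell_t\mathbb E_tg_t^2\le\ell_t(1+\Delta_t^2)+\frac{2\Delta_t^2+2e_t^2+\tau^2}{\kappa}\le\ell_t+\frac{3\Delta_t^2}{\lambda}+\frac{2e_t^2+\tau^2}{\kappa}.\tag{3}$$

**Step 3: Confidence.** Let $\Phi_t=\|\theta_t-\theta^\star\|_{V_t}^2$. Expanding the update and using $V_{t+1}\succeq V_t$ gives

$$\Phi_{t+1}\le\Phi_t+\Delta_t^2+Y_t,\qquad Y_t=2\Delta_t\bar g_t+\ell_t\bar g_t^2.$$

Suppose $\Phi_t\le\beta^2$, so that $|\Delta_t|\le\beta\sqrt{\ell_t}$. Since $\sqrt{\ell_t}|\bar g_t|\le\omega\le\beta$,

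$$|Y_t|\le3\beta\sqrt{\ell_t}|\bar g_t|\le\frac{\beta^2}{2L},\qquad \mathbb E_tY_t^2\le9\beta^2\chi_t.$$

The inequality $x-a\le x^2/(4a)$ for $a>0$ gives $|g_t-\bar g_t|\le\sqrt{\ell_t}\,g_t^2/(4\omega)$. Consequently,

$$\mathbb E_tY_t\le-2\Delta_t^2+\frac{\beta}{2\omega}\chi_t+\chi_t=-2\Delta_t^2+(3L+1)\chi_t.$$

Set $\nu=2L/\beta^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (3) with $\lambda=72L$,

$$\frac1\nu\log\mathbb E_te^{\nu(\Phi_{t+1}-\Phi_t)}\le-\Delta_t^2+(21L+1)\chi_t\le b_t:=24L\Big(\ell_t+\frac{2e_t^2+\tau^2}{\kappa}\Big).$$

Thus $\exp\{\nu(\Phi_t-\Phi_1-\sum_{s<t}b_s)\}$, stopped at the first $t$ with $\Phi_t>\beta^2$, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$,

$$\Phi_t\le\Phi_1+\sum_{s<t}b_s+\beta^2/2$$

up to and including that stopping time. When $\sum_te_t^2\le\mathcal E$, equation (2) gives

$$\Phi_1+\sum_tb_t\le72L+48dL^2+384dL^2\,\frac{\mathcal E+\tau^2T}{B}\le\beta^2/2.$$

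On these two events the stopping time is never reached, so $\Phi_t\le\beta^2$ for all $t$.

**Step 4: Regret.** When $\Phi_t\le\beta^2$, every index is optimistic and round $t$ has regret at most $2\beta\sqrt{\ell_t}$. By (2), the total is at most $2\beta\sqrt{2dLT}$. This gives the first term of the theorem because $56\sqrt2<80$. The three failure events have total probability at most $3/T$, and regret never exceeds $T$. ∎

### A.2 Predictors

We use exponential weights and online gradient descent, both standard (Cesa-Bianchi & Lugosi, 2006). We include proofs for sub-Gaussian noise.

**Lemma 1 (Error Levels).** *(a) If $\mathcal F$ has a uniform $\epsilon$-cover of size $N$, some predictor has error level $9(\log N+T\epsilon^2+2L)$. (b) For $\mathcal F_k$, some predictor has error level $5\sqrt T+6L$.*

*Proof.* (a) Clip the members of the cover to $[0,1]$, which does not increase their error on offered inputs. For a member $h$, put $\delta_t(h)=h(z_t)-f(z_t)\in[-1,1]$ and

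$$\Lambda_t(h)=(h(z_t)-R_t^p)^2-(\xi_t^p)^2=\delta_t(h)^2-2\delta_t(h)\xi_t^p.$$

Let $\widehat f_t$ be the average of $h(z_t)$ with weights proportional to $\exp\{-\frac14\sum_{s<t}(h(z_s)-R_s^p)^2\}$. Sub-Gaussianity gives

$$\mathbb E_te^{-\Lambda_t(h)/4}\le e^{-\delta_t(h)^2/8}\le1-\delta_t(h)^2/9,\qquad \mathbb E_te^{\Lambda_t(h)/4}\le e^{3\delta_t(h)^2/8}.$$

Let $W_t=N^{-1}\sum_h\exp\{-\frac14\sum_{s\le t}\Lambda_s(h)\}$. By the first inequality and Jensen's inequality, $W_t\exp(\sum_{s\le t}e_s^2/9)$ is a supermartingale. Let $h^\star$ be a member covering $f$. By Markov's inequality, each of

$$\tfrac19\sum_te_t^2\le L-\log W_T,\qquad \tfrac14\sum_t\Lambda_t(h^\star)\le\tfrac38T\epsilon^2+L$$

fails with probability at most $e^{-L}$. Combine them with $-\log W_T\le\log N+\frac14\sum_t\Lambda_t(h^\star)$.

(b) Use $w_1=0$, $\widehat f_t=w_t^\top z_t$ and $w_{t+1}=w_t+r_tz_t/(4\sqrt T)$. Telescoping $\|w_t-w\|^2$ gives $2\sum_te_tr_t\le4\sqrt T+\sum_tr_t^2/(4\sqrt T)$. Since $r_t=e_t+\xi^p_t$,

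$$\tfrac32\sum_te_t^2\le4\sqrt T-2\sum_te_t\xi_t^p+\frac{1}{2\sqrt T}\sum_t(\xi_t^p)^2.$$

We have $\mathbb E_te^{-e_t\xi_t^p/2}\le e^{e_t^2/8}$ and $\mathbb E_te^{(\xi_t^p)^2/4}\le\sqrt2$. Hence each of

$$-2\sum_te_t\xi_t^p\le\tfrac12\sum_te_t^2+4L,\qquad \sum_t(\xi_t^p)^2\le2T+4L$$

fails with probability at most $e^{-L}$. Substitution proves the claim. ∎

### A.3 Proofs of Theorems 2(ii) and 3(ii)

The class $\mathcal F_k$ has a $T^{-1/2}$-cover of size at most $(1+2\sqrt T)^k\le e^{kL}$. The better of the two predictors in Lemma 1 thus has $\mathcal E\le CKL$. Theorem 1 gives Theorem 2(ii).

For Theorem 3(ii), we use the covering bound of Alon et al. (1997): for finite $\mathcal Z$ and $0<\epsilon<1$, any $\mathcal F\subseteq[0,1]^{\mathcal Z}$ has a uniform $\epsilon$-cover with

$$\log N\le C\big(1+\mathrm{fat}(\epsilon/4)\big)\log^2(2|\mathcal Z|/\epsilon).$$

For $\epsilon\ge1$, one function suffices. Take $\epsilon=4\sqrt{(K+1)/T}$. Maximality of $K$ gives $\mathrm{fat}(\epsilon/4)\le K$. Lemma 1(a) then gives $\mathcal E\le CK\log^2(3T|\mathcal Z|)$, and Theorem 1 applies. ∎

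## B LOWER BOUNDS

### B.1 Gaussian Families and Posterior Variance

Fix $1\le m\le d-1$. Every round offers the unit vectors $a\in\mathcal A=\{\pm m^{-1/2}\}^m$. Padding with zeros if necessary, set

$$\phi=(1,a)/\sqrt2,\qquad \theta^\star=(1/\sqrt2,\sqrt2\,\vartheta).$$

The clean mean is $\frac12+a^\top\vartheta$. It meets the constraints of Section 3 whenever $\|\vartheta\|\le\frac12$.

Draw $\vartheta\sim\mathcal N(0,\gamma^2I_m)$, $u\sim\mathcal N(0,\sigma^2I_n)$ and $\eta_t\sim\mathcal N(0,1)$ independently. We use three families:

| Family | $R_t^c$ | $R_t^p$ |
|---|---|---|
| F1 | $\frac12+A_t^\top\vartheta+\eta_t$ | $R_t^c$ |
| F2 | $\frac12+A_t^\top\vartheta+\tau\eta_t$ | a known constant $f(z)$ |
| F3 | $\frac12+A_t^\top\vartheta+\eta_t$ | $y_t(A_t)+\zeta_t(A_t)^\top u+\eta_t$ |

Here $y_t(a)\in\mathbb R$ and $\zeta_t(a)\in\mathbb R^n$ are known and deterministic. All three families satisfy the noise assumptions, and $\xi^b_t=0$ in F1 and F3.

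Call a draw *admissible* if it defines an instance of Section 3. In every application, the draw will be admissible whenever $\|\vartheta\|\le\frac12$ and $u\in\mathcal U$, for a set $\mathcal U$ with

$$\Pr(u\notin\mathcal U)\le1/2000.\tag{4}$$

In F1 and F2, $u$ plays no role. We extend the learner to inadmissible draws in any way that respects the budget.

Let $H_t$ be the observed history through round $t$, including the learner's random seed. Let $\mathbf A$ and $\mathbf Z$ have rows $A_t^\top$ and $\zeta_t(A_t)^\top$, for $t\le T$. Let $\mathbf A_I,\mathbf Z_I$ be their restrictions to the set $I$ of audited rounds. Define

$$J(v)=\begin{cases}\|\mathbf Av\|^2&\text{in F1},\\ \tau^{-2}\|\mathbf A_Iv\|^2&\text{in F2, for }\tau>0,\\ \inf\{\sigma^{-2}\|h\|^2+\|\mathbf Zh\|^2:\ \mathbf Z_Ih=\mathbf A_Iv\}&\text{in F3},\end{cases}$$

with $\inf\emptyset=\infty$. In F3, $h$ is a change of the judge that hides the change $v$ of the clean parameter from every audit.

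**Lemma 2 (Posterior Variance).** *For every unit vector $v$, $\mathrm{Var}(v^\top\vartheta\mid H_T)\ge1/(\gamma^{-2}+J(v))$.*

*Proof.* Consider F3 and condition on the seed. A proxy score is a linear measurement of $(\vartheta,u)$ with fresh standard Gaussian noise. Given that score, an audit is equivalent to observing $\zeta_t(A_t)^\top u-A_t^\top\vartheta$ exactly.

Each measurement is chosen as a function of earlier observations, including when the audit decision uses the current score. By induction, the posterior is the Gaussian that the same measurements would produce had they been fixed in advance. It is supported on a translate of

$$\mathcal K=\{(v',h):\mathbf Z_Ih=\mathbf A_Iv'\},$$

and its precision form on $\mathcal K$ is

$$Q(v',h)=\gamma^{-2}\|v'\|^2+\sigma^{-2}\|h\|^2+\|\mathbf Zh\|^2.$$

Under this law, $v^\top\vartheta$ has variance $\sup(v^\top v')^2/Q(v',h)$ over the nonzero elements of $\mathcal K$. Taking $v'=v$ proves the claim when $J(v)<\infty$, and otherwise the claim is trivial.

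In F1 and F2 there are no exact constraints. The precision form is $\gamma^{-2}\|v'\|^2+J(v')$, and the same argument applies. ∎

**Lemma 3 (From Posterior Variance to Regret).** *Assume (4).*

*(a) Let $\gamma^2\le1/(8000m)$ and $T_0\le T$. If $\mathbb E\operatorname{tr}\mathrm{Cov}(\vartheta\mid H_{T_0})\ge m\gamma^2/2$, then the learner has expected regret at least $\gamma\sqrt m\,T_0/40$ on some admissible draw.*

*(b) Suppose that, for every action sequence and every audit set of size at most $B$, there are $j\ge3m/4$ orthonormal vectors with $\sum_{i\le j}J(v_i)\le\Gamma$. Then $\mathfrak R(\mathcal F)\ge cT\min\{1,m/\sqrt\Gamma\}$.*

*Proof.* (a) Let $\widehat\vartheta=\mathbb E[\vartheta\mid H_{T_0}]$. The hypothesis gives $\mathbb E\|\widehat\vartheta\|^2\le m\gamma^2/2$. For $t\le T_0$,

$$\mathbb E[A_t^\top\vartheta]=\mathbb E[A_t^\top\widehat\vartheta]\le\gamma\sqrt{m/2},\qquad \mathbb E\max_aa^\top\vartheta=\frac{\mathbb E\|\vartheta\|_1}{\sqrt m}=\gamma\sqrt{2m/\pi}.$$

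Markov's inequality gives $\Pr(\|\vartheta\|>\frac12)\le1/2000$, so inadmissible draws have probability at most $1/1000$. The regret of a round lies in $[0,2\|\vartheta\|]$. By Cauchy–Schwarz, inadmissible draws contribute at most $2\gamma\sqrt{m/1000}$ per round. The claim follows from

$$\sqrt{2/\pi}-\sqrt{1/2}-2/\sqrt{1000}>1/40.$$

(b) Take $\gamma^2=\min\{1/(8000m),\,3m/(8\Gamma)\}$, so that $\gamma^2\Gamma/j\le\frac12$. By Lemma 2 and convexity,

$$\operatorname{tr}\mathrm{Cov}(\vartheta\mid H_T)\ge\sum_{i\le j}\frac{\gamma^2}{1+\gamma^2J(v_i)}\ge\frac{j\gamma^2}{1+\gamma^2\Gamma/j}\ge\frac{m\gamma^2}{2}.$$

Apply (a) with $T_0=T$. ∎

### B.2 Proof of Proposition 1

Use F2 with zero noise, which is allowed for every $\tau$. Take $m=d-1$ and $\gamma^2=1/(8000m)$. The posterior covariance is $\gamma^2$ times the projection onto the orthogonal complement of the audited actions. So Lemma 3(a) applies whenever the expected number of audits through round $T_0$ is at most $m/2$.

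For (i), take $T_0=T$. For (ii), take $T_0=\min\{T,\lfloor mT/(2B)\rfloor\}$, which is at least $\min\{T,mT/(4B)\}$. ∎

### B.3 Judge Inputs That Resist Cancellation

**Lemma 4 (Design).** *Let $q=\lceil m/8\rceil$, $B\ge m/2$ and $1024BL\le n\le T$. There are vectors $\zeta_t(a)\in\mathbb R^n$ of norm at most one such that, for every action sequence:*

*(a) fewer than $q$ singular values of $\mathbf Z$ exceed $4\sqrt{T/n}$;*

*(b) for every $I$ with $|I|\le B$, fewer than $q$ of the $|I|$ singular values of $\mathbf Z_I$ are below $1/4$.*

*Proof.* We use three standard facts.

- An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ satisfies $\sqrt{n_1}-\sqrt{n_2}\le\mathbb Es_{\min}\le\mathbb Es_{\max}\le\sqrt{n_1}+\sqrt{n_2}$ (Gordon's theorem; Vershynin, 2012, Theorem 5.32).
- A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$, in a given direction, with probability at most $e^{-x^2/2}$ (Vershynin, 2012, Proposition 5.34).
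- The ordered vector of singular values is 1-Lipschitz in the Frobenius norm (Mirsky, 1960).

Draw independent $G_t(a)\sim\mathcal N(0,I_n)$ and set $\zeta_t(a)=G_t(a)/(2\sqrt n)$. We show that each of the three requirements fails with probability below $1/4$.

**Step 1: Norms.** We have $n\ge512mL\ge256(m+L)$. Some $\|G_t(a)\|$ exceeds $2\sqrt n$ with probability at most $T2^me^{-n/2}<1/4$.

**Step 2: Large singular values.** Fix an action sequence. Let $F$ be the Euclidean norm of the $q$ largest singular values of the Gaussian matrix $2\sqrt n\,\mathbf Z$. Then $F$ is 1-Lipschitz and $\mathbb EF\le2\sqrt{qT}$.

Failure of (a) implies $F>8\sqrt{qT}$, which has probability at most $e^{-18qT}\le e^{-9mT/4}$. A union bound over the $2^{mT}$ sequences gives at most $e^{-3mT/2}<1/4$.

**Step 3: Small singular values.** Fix $I$ with $q\le|I|\le B$, and fix the actions on $I$. Smaller sets satisfy (b) trivially. Let $F'$ be the Euclidean norm of the $q$ smallest singular values of $2\sqrt n\,\mathbf Z_I$. It is 1-Lipschitz, and

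$$\mathbb EF'\ge\sqrt q(\sqrt n-\sqrt B)\ge\tfrac34\sqrt{qn}.$$

Failure of (b) implies $F'<\frac12\sqrt{qn}$. This has probability at most

$$e^{-qn/32}\le e^{-4BmL}\le e^{-2B(m+L)}.$$

There are at most $(T2^m)^B\le e^{B(m+L)}$ choices of $I$ and its actions. The union bound is at most $e^{-2}<1/4$. ∎

### B.4 Proof of Theorem 2(i)

Take $m=d-1\ge d/2$. It suffices to prove the bound separately for each of the three terms, truncated at $T$.

**Step 1: The first two terms.** Let $z=\phi$, padded with zeros. The judge $w=\theta^\star$ realizes F1. Summing $J$ over an orthonormal basis gives $\|\mathbf A\|_F^2=T$.

The judge $w=0$ realizes F2. For $\tau>0$, the same sum is at most $B/\tau^2$. Lemma 3(b) now gives the bounds $c\min\{T,d\sqrt T\}$ and $c\min\{T,\tau dT/\sqrt B\}$.

**Step 2: A high-dimensional judge.** Let $n=\min\{k-1,\lfloor\sqrt T\rfloor\}\ge K/2$. If $B\le m/2$, Proposition 1(i) completes the proof. If $n<1024BL$, the third term is at most $Cd\sqrt T$ and Step 1 completes it.

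Otherwise, take the vectors of Lemma 4 and set

$$z=(1,\zeta_t(a))/\sqrt2,\qquad w=(1/\sqrt2,\sqrt2\,u),\qquad \sigma^2=\frac{n}{8000T},$$

again padding with zeros. This realizes F3 with $y_t(a)=\frac12$. The judge is admissible when $\|u\|\le\frac12$. Since $\mathbb E\|u\|^2=n^2/(8000T)\le1/8000$, condition (4) holds.

**Step 3: Hiding a change of the clean parameter.** Fix an action sequence and an audit set $I$. If $I$ is empty, then $J=0$. Otherwise define two subspaces:

- $\mathcal L\subseteq\mathbb R^I$ is spanned by the left singular vectors of $\mathbf Z_I$ with singular value at least $1/4$.
- $\mathcal W\subseteq\mathbb R^n$ is the orthogonal complement of the right singular vectors of $\mathbf Z$ with singular value above $4\sqrt{T/n}$.

By Lemma 4, each has codimension at most $q-1$. Let $h(v)=\mathbf Z_I^+\mathbf A_Iv$, where $+$ denotes the pseudoinverse, and set

$$\mathcal S=\{v\in\mathbb R^m:\ \mathbf A_Iv\in\mathcal L,\ h(v)\in\mathcal W\}.$$

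This subspace has codimension at most $2(q-1)<m/4$. For $v\in\mathcal S$,

$$\mathbf Z_Ih(v)=\mathbf A_Iv,\qquad \|h(v)\|\le4\|\mathbf A_Iv\|,\qquad \|\mathbf Zh(v)\|^2\le\frac{16T}{n}\|h(v)\|^2.$$

Therefore

$$J(v)\le16\cdot8016\,\frac Tn\,\|\mathbf A_Iv\|^2.$$

**Step 4: Regret.** Sum the last inequality over an orthonormal basis of $\mathcal S$, using $\|\mathbf A_I\|_F^2\le B$. Lemma 3(b) applies with $\Gamma=CBT/n$, and gives

$$\mathfrak R(\mathcal F_k)\ge c\min\{T,\ d\sqrt{TK/B}\}.\qquad∎$$

### B.5 Proof of Theorem 3(i)

Take $m=1$, so that the actions are $\pm1$. Let $n=2\lfloor K/2\rfloor\ge K/2$ and $\rho=\sqrt{n/T}$. Some points $z^1,\dots,z^n$ are $\rho$-shattered, with levels $y\in\mathbb R^n$. Since the functions take values in $[0,1]$, we have $\rho\le\frac12$ and hence $n\le T$.

**Step 1: The class contains a cube.** We verify the standard fact that the restrictions of $\mathcal F$ to these points include $y+[-\rho,\rho]^n$. Let $f_s$ be the restriction of a witness for the sign vector $s$. Given $b\in\mathbb R^n$, choose $s$ to agree with the signs of $b$. Then

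$$b^\top(f_s-y)\ge\rho\|b\|_1\ge b^\top u\qquad\text{for all }u\in[-\rho,\rho]^n.$$

So no hyperplane strictly separates $y+u$ from the convex hull of the witnesses. It therefore lies in that hull, and convexity of $\mathcal F$ proves the claim.

**Step 2: The instances.** Split the points into $n/2$ pairs. In each pair, attach one point to action $+1$ and the other to action $-1$. Present the pairs cyclically, so that each point is offered at most $\lceil2T/n\rceil\le3T/n$ times.

Give the judge mean $y_j+u_j$ at $z^j$, with $\sigma^2=\rho^2/(20L)$. This is F3, where $\zeta_t(a)$ is the standard basis vector of the corresponding point. By Step 1, the judge is admissible when $\|u\|_\infty\le\rho$. This fails with probability at most $2ne^{-10L}<1/2000$, so (4) holds.

**Step 3: Hiding the clean parameter.** If $z^j$ was ever audited, let $h_j\in\{\pm1\}$ be its attached action. Otherwise let $h_j=0$. Then $\mathbf Z_Ih=\mathbf A_I$ and $\|h\|^2\le\min\{B,n\}$. Hence

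$$J(1)\le\Big(\frac{20LT}{n}+\frac{3T}{n}\Big)\min\{B,n\}\le23LT\min\{B/n,1\}.$$

Lemma 3(b) and $n\le T$ give

$$\mathfrak R(\mathcal F)\ge c\sqrt{T\max\{1,n/B\}/L}.$$

Finally, F2 with any fixed judge and input gives $\mathfrak R(\mathcal F)\ge c\tau T/\sqrt B$. Averaging the two bounds proves the claim. ∎

## C PROOF OF COROLLARY 1

(i) Constants here may depend on $\alpha$ and $D$. The Hölder ball has uniform covers with $\log N\le C\epsilon^{-D/\alpha}$ (Kolmogorov & Tikhomirov, 1959). Taking $\epsilon=T^{-\alpha/(2\alpha+D)}$ in Lemma 1(a) gives $\mathcal E\le CT^{D/(2\alpha+D)}$. Theorem 1 gives the upper bound.

For the lower bound, divide the domain into $j^D$ cubes of side $1/j$. Add to the constant $\frac12$ a smooth bump of height $\pm cj^{-\alpha}$ inside each cube. For small $c$, every choice of signs gives a member of the class, so $\mathrm{fat}(cj^{-\alpha})\ge j^D$. Thus $K_T(\mathcal F)\ge j^D$ whenever $j^{2\alpha+D}\le c^2T$. The class is convex, and Theorem 3(i) applies for large $T$.

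(ii) A $T^{-1/2}$-cover of $\mathcal F_d$ is an $(\epsilon+T^{-1/2})$-cover of $\mathcal F$. Lemma 1(a) gives $\mathcal E\le C(dL+\epsilon^2T)$, and Theorem 1 gives the upper bound.

Since $\mathcal F\supseteq\mathcal F_d$, Theorem 2(i) supplies the terms $\sqrt T$ and $\tau T/\sqrt B$. If $\epsilon^2T<8$, the remaining term is at most $3\sqrt T$. Otherwise, apply Theorem 3(i) to the convex subclass $[0,\epsilon]^{\mathcal Z}$, for which $K_T=\lfloor\epsilon^2T/4\rfloor\ge2$. This gives $\mathfrak R(\mathcal F)\ge c\epsilon T/\sqrt{BL}$. ∎
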